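# SUBGROUP-LEVEL CAUSAL ACTIONS UNDER MARKOV EQUIVALENCE: SQUARING THE BUDGET REPLACES THE GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision maker who can set only $s$ of $m$ causally dependent treatments must anticipate how the others will react, and this reaction depends on edge directions that observational data leave open. Recent work avoids the difficulty by assuming that the outcome is almost constant on the cells of a partition. We allow an arbitrary outcome and determine what the missing directions cost. Suppose that every treatment has a bounded number of unoriented edges and satisfies overlap given its parents. We construct one rule, from the observational distribution and the Markov equivalence class, that sets $O(s^2\log^2(1/\varepsilon))$ treatments. In *every* graph of the class, its success probability is at most $\varepsilon$ below the best that $s$ treatments achieve in *any* graph of the class. The bound is independent of $m$ and holds in all subgroups at once. The exponent 2 is optimal, already for a binary Markov chain of unknown direction. The rule is randomized and acts in stages. For fixed $\varepsilon$, randomization can be removed at a logarithmic cost, whereas stages cannot be removed. Finally, the rule can be learned from any regression estimate of the outcome, with no constant exponential in $m$.

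## 1 INTRODUCTION

In medicine, biology and public policy, many variables could be changed, but only a few can be changed together. The value of such a *partial* intervention depends on how the remaining variables respond. Even without hidden confounding, observational data reveal the causal graph only up to Markov equivalence (Verma & Pearl, 1991), and equivalent graphs can disagree completely about which intervention is best.

Anonymous (2026) formulated this task as *subgroup-level causal action design* and observed that an optimal action may be identified although most effects are not. Their result assumes that the success probability is nearly constant on each cell of a partition, and it intervenes on all treatments that define a best cell. The untouched treatments then cannot move the outcome appreciably, so their response is irrelevant.

Two challenges remain. The first concerns the budget. Without one, setting all treatments is optimal and needs no graph. With a budget of $s$ treatments, the partition result applies only if every cell is defined by at most $s$ of them. It leaves open the case in which a small intervention works *through* the response of many other treatments. The second challenge is statistical. The available regret bound grows with $1/\kappa$, where $\kappa$ is a lower bound on the probability of every full treatment vector, so that $1/\kappa\ge2^m$.

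Our main finding is that knowledge of the edge directions can be traded for budget, at a rate that depends neither on the number of treatments nor on the outcome. On sparse graphs, order $s^2$ treatments chosen without the directions do as well as $s$ treatments chosen with them, and fewer do not.

We make four contributions. **(1) A quadratic budget suffices (Section 3.2).** One rule with budget $O(s^2\log^2(1/\varepsilon))$ attains, up to $\varepsilon$ and in every graph of the class, the most optimistic value of budget $s$. A deterministic rule does so with budget $\widetilde O(s^2/\varepsilon)$. **(2) A quadratic budget is necessary (Section 3.3).** The required budget is $\Theta(\min\{s^2,m\})$. We also show that neither sparsity nor acting in stages can be dropped. **(3) Finite-sample guarantee (Section 3.4).** Any supervised learner can be plugged in, and $1/\kappa$ is replaced by a constant independent of $m$. **(4) Method (Section 4).** The rule moves the edges that it cuts to random places, where no outcome function can detect them.

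## 2 RELATED WORK

**Partial interventions with an unknown graph.** IDA and its successors compute the set of effects compatible with a family of graphs (Maathuis et al., 2009; Nandy et al., 2017; Padh et al., 2025), and Perković (2020) characterizes when this set is a point. We show that its upper endpoint can be secured, in all graphs simultaneously, by a larger intervention. Anonymous (2026) restricts the outcome and leaves the graph arbitrary. We leave the outcome arbitrary and use a sparse equivalence class.

**Decisions that are robust across a class.** The closest formulation is that of Li et al. (2026), who search by gradient descent for a cheap recourse action that is valid in every graph of a given class. They illustrate that setting an additional variable can remove the ambiguity, and prove that a common action may not exist when some variables are not actionable. To our knowledge, no earlier work bounds the number of additional variables independently of the dimension. Causal bandits handle unknown directions by pruning the action space and experimenting (Lu et al., 2021; Park & Lee, 2026), or by setting all variables (Malek et al., 2023). We use no experiments.

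**Techniques.** Comparing with a better informed competitor who has fewer resources goes back to Sleator & Tarjan (1985), and our rules are dynamic treatment regimes (Murphy, 2003). The exponent 2 has the same origin as the square root law of steganography (Filler et al., 2009). The proofs use the layering of chordal graphs (Brandstädt et al., 1999), a splitting argument in the style of Nummelin (1978), an orthogonal decomposition in the style of Efron & Stein (1981), and exponentially tilted random radii as in Bartal (1996).

## 3 THEORY: THE PRICE OF UNKNOWN EDGE DIRECTIONS

### 3.1 SETUP AND PROBLEM STATEMENT

**Setup.** We use the causal model of Anonymous (2026). Covariates $X$ precede treatments $T=(T_1,\dots,T_m)$, which precede a binary outcome $Y$, and there is no hidden confounding. Each treatment takes finitely many values, at least two. The response $\mu(x,t)=P(Y=1\mid x,t)$ is an arbitrary measurable function. Let $\mathcal G$ be the Markov equivalence class of the DAG among the treatments. We take $\mathcal G$ as given; under faithfulness it is determined by the observational distribution. For every $G\in\mathcal G$,

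$$P(t\mid x)=\prod_{v=1}^m p_v^G(x,t),\qquad p_v^G(x,t):=P\big(t_v\mid t_{\mathrm{pa}_G(v)},x\big).$$

Call an edge *unoriented* if its direction varies within $\mathcal G$. The connected components of the graph of unoriented edges are the *chain components*. We use the following result of Andersson et al. (1997). The chain components can be ordered as $K_1,\dots,K_d$ so that every other edge points from an earlier component to a later one. Each component induces a chordal graph, which every $G\in\mathcal G$ orients without v-structures.

Let $\Delta$ be the largest number of unoriented edges at a treatment, and let $\omega\le\Delta+1$ be the size of a largest clique within a chain component. The oriented edges are unrestricted.

**Assumption 3.1** (Local overlap)**.** There is $\eta>0$ with $p_v^G(x,t)\ge\eta$ for all $v$, $x$, $t$ and $G\in\mathcal G$.

This condition concerns one treatment at a time, so $\eta$ need not decrease with $m$. If it holds for the true graph with constant $\eta_0$, it holds for the class with $\eta=\eta_0^{\Delta+1}$ (Appendix A.1).

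**Problem statement.** Write $h_i=(x,t_{K_1},\dots,t_{K_{i-1}})$ for the *history* before $K_i$. No graph in $\mathcal G$ lets $K_i$ affect this history.

**Definition 3.2** (Rule)**.** A *rule* $\rho$ specifies, for every $i$ and $h_i$, a distribution $\rho_i(\cdot\mid h_i)$ over partial interventions $(B,t_B)$ with $B\subseteq K_i$. Let $k_i(h_i)$ be the largest $|B|$ in its support. The rule has *budget* $k$ if $\sum_ik_i(h_i)\le k$ for all $(x,t)$. It is *deterministic* if each of these distributions is a point mass.

A partial intervention on $s$ treatments is a deterministic rule with budget $s$. In the graph $G$, a rule produces the law and the value

$$P_\rho^G(t\mid x)=\prod_{i=1}^d\ \sum_{B\subseteq K_i}\rho_i(B,t_B\mid h_i)\prod_{v\in K_i\setminus B}p_v^G(x,t),\qquad v_G(x,\rho)=\sum_t\mu(x,t)P_\rho^G(t\mid x).$$

Our benchmark may choose the graph as well as the rule:

$$v_s^\star(x):=\max_{G\in\mathcal G}\ \max_{\sigma\text{ with budget }s}v_G(x,\sigma).$$

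It is at least the value obtained by a decision maker with budget $s$ who knows the true graph. For a subgroup $S$ of positive probability, let $V_G(S,\rho)$ and $V_s^\star(S)$ be the means of $v_G(X,\rho)$ and $v_s^\star(X)$ given $X\in S$.

### 3.2 A QUADRATIC BUDGET SUFFICES

**Theorem 3.3.** *Under Assumption 3.1, let $s\ge1$ and $0<\varepsilon\le1$, and put $c_0=C(\Delta+1)^2\eta^{-4\omega}$ for a suitable absolute constant $C$. There is a rule $\rho$, determined by $P(t\mid x)$, $\mu$ and $\mathcal G$, such that $\min_Gv_G(x,\rho)\ge v_s^\star(x)-\varepsilon$ for every $x$. Hence*

$$\min_{G\in\mathcal G}V_G(S,\rho)\ \ge\ V_s^\star(S)-\varepsilon\qquad\text{for every subgroup }S.\tag{1}$$

*The rule can be chosen in either of two ways.*

*(i) It has budget $c_0\,s^2\log^2(2/\varepsilon)$ and satisfies, for all $x$ and $G\in\mathcal G$,*

$$\sum_t\frac{P_\rho^G(t\mid x)^2}{P(t\mid x)}\ \le\ \Gamma(\eta):=\big(49\,\eta^{-2\omega-1}\big)^s.\tag{2}$$

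*(ii) It is deterministic and has budget $c_0\,s^2\log^2(2s/\varepsilon)/\varepsilon$.*

The proofs are in Appendix A. If the treatment graph is connected and has no v-structures, then no edge is oriented and there is a single stage. Part (ii) then partitions the population into subgroups and assigns to each an ordinary intervention $do(T_B=t_B)$.

The same argument turns an association into a causal guarantee. The next statement is a counterpart of the read-off theorem of Anonymous (2026) in which the outcome may vary arbitrarily within the cell.

**Corollary 3.4.** *Suppose in addition that the treatment graph has no v-structures. For every set $A$ of at most $s$ treatments and every $t_A$, there are rules as in (i) and (ii) with*

$$\min_{G\in\mathcal G}v_G(x,\rho)\ \ge\ P(Y=1\mid X=x,T_A=t_A)-\varepsilon\qquad\text{for every }x.$$

### 3.3 A QUADRATIC BUDGET IS NECESSARY

The lower bounds need no covariates and use a weaker benchmark. We say that a rule *loses $\delta$ against budget $s$* if, in some $G\in\mathcal G$, a partial intervention on at most $s$ treatments exceeds the value of the rule by at least $\delta$.

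**Theorem 3.5.** *There are absolute constants $c>0$ and $s_0$ with the following property. Let $m\ge s\ge s_0$, and let $T$ be the stationary binary Markov chain with flip probability $1/4$. There is a response $\mu$ for which every rule with budget $c\min\{s^2,m\}$ loses $2/5$ against budget $s$.*

Budget $m$ always suffices, since one can set all treatments to a maximizer of $\mu(x,\cdot)$. For fixed $\Delta\ge2$, $\eta\le1/4$ and $\varepsilon<2/5$, the smallest budget that guarantees Equation 1 in every model is therefore

$$\Theta\big(\min\{s^2,m\}\big).$$

In particular, a vanishing fraction of the treatments is enough exactly when $s=o(\sqrt m)$.

**Proposition 3.6.** *For an absolute constant $\eta>0$ and arbitrarily large $m$, there are models satisfying Assumption 3.1 of each of the following kinds.*

*(i) The graph is complete, and every rule with budget $m/2$ loses $1/10$ against budget 1.*

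*(ii) All degrees are at most 4 and $\Delta=1$. Every partial intervention on at most $\sqrt m$ treatments that is chosen in advance, possibly at random, loses $1/5$ against budget 1.*

By (i), some restriction on the graph or on the outcome is unavoidable. By (ii), a rule must in general observe earlier chain components before it acts on later ones.

### 3.4 FINITE-SAMPLE GUARANTEE FOR A RULE LEARNED FROM DATA

Let $\widehat\mu$ be any $[0,1]$-valued estimate of $\mu$, with observational prediction error $R(\widehat\mu)=E[(\widehat\mu-\mu)^2(X,T)]$. Let $\widehat P(t\mid x)$ be an estimate that factorizes along the graphs in $\mathcal G$, with factors $\widehat p_v^G$.

**Theorem 3.7.** *Suppose that Assumption 3.1 holds and that $e^{-\xi}\le\widehat p_v^G/p_v^G\le e^{\xi}$ everywhere, where $m\xi\le\log2$. Let $\widehat\rho$ be the rule of Theorem 3.3(i) for $(\widehat P,\widehat\mu)$ and overlap constant $\eta/2$. Then, for all subgroups $S$ simultaneously,*

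$$V_s^\star(S)-\min_{G\in\mathcal G}V_G(S,\widehat\rho)\ \le\ \varepsilon+2m\xi+2\sqrt{\frac{2\,\Gamma(\eta/2)\,R(\widehat\mu)}{P(X\in S)}}.\tag{3}$$

For example, let $X$ be finite, and let every value of $(X,T_v,T_{\mathrm{pa}_G(v)})$ have probability at least $\pi$. With probability $1-\delta$, empirical frequencies from $n$ observations give

$$\xi=O\Big(\sqrt{\log\{m2^\Delta/(\pi\delta)\}/(n\pi)}\Big)$$

once this quantity is small. If $R(\widehat\mu)=\widetilde O(1/n)$, the choice $\varepsilon=n^{-1/2}$ gives regret $\widetilde O(n^{-1/2})$ at budget $O(s^2\log^2n)$. Apart from the prediction error itself, the dependence on $m$ is polynomial.

## 4 METHOD: HIDING THE CUTS

**Moving the cuts.** Setting $T_B$ differs from conditioning on $T_B$ only because of *cuts*, the edges from an unset parent to a set child. We wish to imitate the law that an intervention on $A$ produces in one particular graph. We draw values for a larger set $B$ from that law and set them. In any graph, the result is then correct except at the cuts, whose locations we control.

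On a chain, let $B$ consist of $s$ intervals, with each endpoint uniform among $\tau$ positions. The cuts leave a signal of order $s$ in noise of order $\sqrt{s\tau}$. They are hidden once $\tau$ is a large multiple of $s$, at a total cost of order $s^2$.

**Handling branches.** In a general component, balls grow exponentially, so we cannot extend $B$ in all directions. We extend it only along the $O(s)$ corridors that connect the elements of $A$. Every orientation then has at most one further location with cuts, in an unknown direction. These cuts are not hidden, but they inflate probabilities by at most a constant factor. A constant fraction of the desired law can thus be reproduced, and the remainder is a law of the same kind on a slightly larger set. After $O(\log(1/\varepsilon))$ rounds, the remainder has mass at most $\varepsilon$.

**Computing the rule.** Backward induction over the chain components gives the continuation value of the benchmark. At each stage, the rule maximizes its worst-case expected continuation value within a size limit. This is a finite search for part (ii), and a finite convex program with a second-moment constraint for part (i). We make no claim of computational efficiency.

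## 5 CONCLUSION

On sparse graphs, the edge directions that observational data cannot reveal are worth a squaring of the intervention budget in the worst case. This holds for arbitrary outcomes and any number of treatments. The result has limits. Its constants are large, it assumes that the equivalence class is known and that there is no hidden confounding, and its rules need not have short descriptions. The optimal dependence on $\varepsilon$, $\eta$ and $\Delta$ remains open.

## REFERENCES

S. Andersson, D. Madigan, and M. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25(2), 1997.

Anonymous. Learning subgroup-level causal actions with maximum interventional probabilities. Submission to ICLR 2027, 2026.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

A. Brandstädt, V. Chepoi, and F. Dragan. Distance approximating trees for chordal and dually chordal graphs. *Journal of Algorithms*, 30(1), 1999.

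D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.

T. Filler, A. Ker, and J. Fridrich. The square root law of steganographic capacity for Markov covers. *Proceedings of SPIE*, 7254, 2009.

M. A. Li, J. Sinnott, M. Kohandel, and A.-H. Karimi. Robust recourse under causal graph ambiguity. arXiv:2611.34723, 2026.

Y. Lu, A. Meisami, and A. Tewari. Causal bandits with unknown graph structure. *NeurIPS*, 2021.

M. Maathuis, M. Kalisch, and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37(6A), 2009.

A. Malek, V. Aglietti, and S. Chiappa. Additive causal bandits with unknown graph. *ICML*, 2023.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

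S. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 65(2), 2003.

P. Nandy, M. Maathuis, and T. Richardson. Estimating the effect of joint interventions from observational data in sparse high-dimensional settings. *Annals of Statistics*, 45(2), 2017.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43, 1978.

K. Padh, Z. Li, C. Casolo, and N. Kilbertus. Your assumed DAG is wrong and here's how to deal with it. arXiv:2502.17030, 2025.

M. W. Park and S. Lee. Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066, 2026.

E. Perković. Identifying causal effects in maximally oriented partially directed acyclic graphs. *UAI*, 2020.

D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2), 1985.

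T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1991.

## A PROOFS

In Appendices A.1–A.4 we fix a chain component $K$ and a history. Then $P$ denotes the conditional law of $T_K$, expectations and densities refer to $P$, and $G$ ranges over the orientations of $K$ that occur in $\mathcal G$. Parents and neighbours are taken within $K$. Since $G$ has no v-structures, every *family* $\{v\}\cup\mathrm{pa}_G(v)$ is a clique. We put

$$M:=\eta^{-\omega}\ge2^\omega.$$

For $U\subseteq K$, let $N[U]$ be its closed neighbourhood and $\partial U=N[U]\setminus U$. Let $\mathrm{ch}_G(U)\subseteq\partial U$ be the set of vertices outside $U$ with a parent in $U$. Two sets are *separated* if they are disjoint and no edge joins them.

### A.1 THE LIKELIHOOD RATIO OF AN INTERVENTION

For $U\subseteq K$ define

$$L_U^G(t):=\frac{\prod_{v\in U}p_v^G(t)}{P(t_U\mid t_{K\setminus U})}.$$

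**Lemma A.1.**

*(i) Let $q$ be a probability density that depends only on $t_B$. Drawing $t_B$ according to $q$ and setting $T_B=t_B$ produces the density $q\,L_{K\setminus B}^G$.*

*(ii) $E[L_U^G\mid T_{K\setminus U}]=1$.*

*(iii) $L_U^G\le\eta^{-|\mathrm{ch}_G(U)|}$, and $L_U^G=1$ if $\mathrm{ch}_G(U)=\varnothing$. The function $L_U^G$ depends only on the coordinates in $N[U]\cap N[\partial U]$.*

*(iv) The law of $T_U$ given all other coordinates depends only on $T_{\partial U}$. If $U$ and $U'$ are separated, then $T_U$ and $T_{U'}$ are independent given the rest, and $L_{U\cup U'}^G=L_U^GL_{U'}^G$.*

*Proof.* Part (i) is the truncated factorization. Part (ii) holds because $\prod_{v\in U}p_v^G$ sums to one over $t_U$.

The factors of $P$ that involve $t_U$ are indexed by $U\cup\mathrm{ch}_G(U)$. Hence

$$P(t_U\mid t_{K\setminus U})=\frac1\zeta\prod_{v\in U\cup\mathrm{ch}_G(U)}p_v^G,\qquad L_U^G=\frac{\zeta}{\prod_{v\in\mathrm{ch}_G(U)}p_v^G},\tag{4}$$

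where the normalizer satisfies $\zeta\le1$, with equality if $\mathrm{ch}_G(U)$ is empty. The families involved are cliques that meet $U$, so they lie in $N[U]$, and $\zeta$ depends only on $t_{\partial U}$. The families of vertices in $\mathrm{ch}_G(U)$ also lie in $N[\partial U]$. This proves (iii) and the first claim of (iv). No clique meets two separated sets, so Equation 4 factorizes for $U\cup U'$. □

If overlap holds with constant $\eta_0$ in one graph, Equation 4 with $U=\{v\}$ gives $P(t_v\mid t_{K\setminus\{v\}})\ge\eta_0^{\Delta+1}$. Every $p_v^G$ is an average of these probabilities. This justifies the remark after Assumption 3.1.

### A.2 WHERE THE CUTS CAN BE

Fix $A\subseteq K$ with $|A|=s\ge1$, and fix $v_0\in A$. *Layer* $\ell$ consists of the vertices at distance $\ell$ from $v_0$. A *block* of level $\ell$ is a connected component $C$ of the graph induced by the layers $\ge\ell$, and $\mathrm{top}(C)$ is its intersection with layer $\ell$.

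The blocks form a tree under inclusion, with root $K$, and their tops partition $K$. Every edge lies within one top or joins the tops of a block and its parent. For $C\ne K$, the set $\partial C$ lies in the top of the parent of $C$, and every vertex of $\mathrm{top}(C)$ has a neighbour in $\partial C$.

**Lemma A.2.**

*(i) For every block $C\ne K$, the set $\partial C$ is a clique. Hence $|\mathrm{top}(C)|\le\omega\Delta$.*

*(ii) Given $G$, let $D_\ell$ be the set of vertices in layer $\ell$ that have a parent in layer $\ell+1$. Each $D_\ell$ is a clique. The blocks whose tops meet $\bigcup_\ell D_\ell$ form a possibly empty path descending from the root, called the spine of $G$.*

*Proof.* (i) Let $C$ have level $\ell$. If $\ell=1$, then $\partial C=\{v_0\}$. Otherwise, suppose that $u,v\in\partial C$ are not adjacent. Take a shortest path between them with interior in $C$, and a shortest one with interior in the layers $\le\ell-2$. Together they form a chordless cycle of length at least four, which contradicts chordality.

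(ii) Let $v\in D_\ell$ have the parent $u$ in layer $\ell+1$, and let $w$ be any neighbour of $v$ in layer $\ell-1$. Since $u$ and $w$ are not adjacent, we have $v\to w$. In particular $w\in D_{\ell-1}$.

We now use induction, starting from $D_0\subseteq\{v_0\}$. Take distinct $v,v'\in D_\ell$ with neighbours $w,w'\in D_{\ell-1}$. If $w\ne w'$, they are adjacent, say $w\to w'$. Then $w$ and $v'$ are both parents of $w'$, so they are adjacent, and $v'\to w$ by the first paragraph. Thus $v$ and $v'$ have a common child in every case, so they are adjacent. A nonempty $D_\ell$ therefore lies in the top of one block, and for $\ell\ge1$ the top of its parent meets $D_{\ell-1}$. □

**Corridors and states.** For a set $Z$ of blocks, put

$$B(Z):=N\Big[\bigcup_{C\in Z}\mathrm{top}(C)\Big],\qquad\text{so that}\quad|B(Z)|\le\omega(\Delta+1)^2|Z|.$$

Let $\Sigma$ be the smallest subtree that contains all blocks whose tops meet $A$. It contains the root. Let $Z_0$ consist of these blocks and of the blocks with at least two children in $\Sigma$. Then $|Z_0|\le2s$ and $N[A]\subseteq B(Z_0)$. The set $\Sigma\setminus Z_0$ splits into at most $2s$ descending paths, the *corridors*. For a corridor $c$, let $Z_c(j)$ consist of its first $j$ and last $j$ blocks, or of all its blocks if there are at most $2j$.

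Fix an integer $\tau\ge1$. A *state of round $r$* is a set

$$Z=Z_0\cup\bigcup_cZ_c(r\tau)\cup F,$$

where $F$ consists of at most $r$ blocks outside $\Sigma$, each with its parent in $Z$. For a vector $y$ of *offsets* $y_c\in\{0,\dots,\tau\}$, put $Z(y)=Z\cup\bigcup_cZ_c(r\tau+y_c)$ and $B_y=B(Z(y))$. Let $Z^+=Z(\tau,\dots,\tau)$ and $B^+=B(Z^+)$.

A *successor* of $Z$ is either $Z^+$, or $Z^+$ together with one block outside $\Sigma$ whose parent is in $Z^+$. It is a state of round $r+1$. A state of round at most $J$, where $J\ge1$, has at most $2s+4sJ\tau+J$ blocks. Hence

$$|B(Z)|\le7\,\omega(\Delta+1)^2\,sJ\tau.\tag{5}$$

**Lemma A.3.** *Fix a state $Z$. For every corridor $c$ there are sets $U_{c,0}\supseteq\dots\supseteq U_{c,\tau}$ such that $U_{c,y_c}\cap B_y=\varnothing$ and the sets of different corridors are separated. Write $L_{c,j}^G=L_{U_{c,j}}^G$. For every $G$ and all offsets $y_c<\tau$,*

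$$L_{K\setminus B_y}^G=\Psi_y^G\prod_cL_{c,y_c}^G,\tag{6}$$

*where the factors have the following properties.*

*(i) For $j<\tau$, $L_{c,j}^G\le M^2$. This factor is a function of $t_{B^+}$. It involves no coordinate in $U_{c,j+1}$, and none in $U_{c',0}$ for $c'\ne c$.*

*(ii) $0\le\Psi_y^G\le M$ and $E[\Psi_y^G\mid T_{B^+}]=1$. There is a successor $Z^G$, the same for all $y$, such that $\Psi_y^G$ is a function of $t_{B(Z^G)}$.*

*Proof.* Delete $Z(y)$ from the tree. For each remaining component, call the union of its tops its *territory*, and call the part of the territory outside $B_y$ its *hole*. The holes partition $K\setminus B_y$. A vertex of a hole has no neighbour in the top of a block of $Z(y)$, so all its neighbours lie in the same territory. Distinct holes are therefore separated.

The set $\Sigma\cup F$ is closed under taking parents, and the nearest ancestor in $\Sigma$ of a block of $F$ belongs to $Z$. The components are consequently of two kinds.

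*1) The middle of a corridor.* Let $C_1,\dots,C_l$ be the blocks of $c$ outside $Z(y)$, in descending order, and let $C_{l+1}$ be the next block of $\Sigma$. The territory is $C_1\setminus C_{l+1}$, and the hole is

$$U_{c,y_c}:=C_1\setminus\big(\mathrm{top}(C_1)\cup\partial C_{l+1}\cup C_{l+1}\big).$$

If no block of $c$ remains, put $U_{c,y_c}=\varnothing$. These sets decrease with $y_c$.

The boundary of the hole lies in $\mathrm{top}(C_1)\cup\partial C_{l+1}$. A vertex of $\mathrm{top}(C_1)$ with a parent in the hole belongs to the clique $D_\ell$ of its layer, and $\partial C_{l+1}$ is a clique. Hence $|\mathrm{ch}_G(U_{c,y_c})|\le2\omega$, which gives the bound in (i).

The boundary also lies in $\mathrm{top}(C_1)\cup\mathrm{top}(C_l)$, and both blocks enter $Z(y)$ when $y_c$ increases by one. So $N[\partial U_{c,y_c}]$ is contained in $B^+$ and is disjoint from $U_{c,y_c+1}$. Lemma A.1(iii) and separation give the rest of (i).

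*2) A whole subtree.* Its first block $C$ lies outside $\Sigma\cup F$ and has its parent in $Z(y)$. The hole is $U=C\setminus\mathrm{top}(C)$, and $\mathrm{ch}_G(U)\subseteq\mathrm{top}(C)\cap D_\ell$, where $\ell$ is the level of $C$. Thus $L_U^G\le M$, and $L_U^G=1$ unless $C$ is the first block $C^G$ of the spine outside $\Sigma\cup F$.

Let $\Psi_y^G$ be the factor belonging to $C^G$ if this block exists and its parent is in $Z(y)$, and let $\Psi_y^G=1$ otherwise. The hole of $C^G$ is disjoint from $B^+$, so the conditional mean is one by Lemma A.1(ii). The factor depends only on $N[\mathrm{top}(C^G)]$. We take $Z^G=Z^+\cup\{C^G\}$ if $C^G$ exists and its parent is in $Z^+$, and $Z^G=Z^+$ otherwise.

Equation 6 now follows from Lemma A.1(iv). □

In the next two subsections, $f$ is a $[0,1]$-valued function of $t_K$. A *target* is a probability density $q\le\eta^{-s}$ that depends only on $t_{N[A]}$. We use $J=\lceil8M\log(2/\varepsilon)\rceil$ rounds, and $C'$ denotes an absolute constant.

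### A.3 RANDOMIZED INTERVENTIONS

**Lemma A.4.** *Let $b\ge2$ and $\tau\ge2sM^2b$. For a state $Z$, let $\Lambda^G$ be the average of $L_{K\setminus B_y}^G$ over independent uniform offsets in $\{0,\dots,\tau-1\}$. Then*

$$E[\Lambda^G\mid T_{B(Z)}]=1\qquad\text{and}\qquad E[(\Lambda^G)^b\mid T_{B(Z)}]\le(eM)^b.$$

*Proof.* The first claim follows from Lemma A.1(ii). By Equation 6 and $z\le e^{z-1}$,

$$\Lambda^G\le M\prod_c\Big(\frac1\tau\sum_{j<\tau}L_{c,j}^G\Big)\le M\exp\Big(\frac1\tau\sum_{c,j}(L_{c,j}^G-1)\Big).$$

Order the pairs $(c,j)$ lexicographically. By Lemma A.3, neither $T_{B(Z)}$ nor any earlier term involves $T_{U_{c,j}}$. The at most $2s\tau$ terms $L_{c,j}^G-1$ are thus martingale differences. Each is at most $M^2$ and has conditional variance at most $M^2$.

Since $bM^2/\tau\le1$ and $e^z\le1+z+z^2$ for $z\le1$, the conditional mean of $\exp\{(b/\tau)(L_{c,j}^G-1)\}$ is at most $\exp(b^2M^2/\tau^2)$. The $b$-th moment is therefore at most $M^b\exp(2sb^2M^2/\tau)\le(eM)^b$. □

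**Proposition A.5.** *For every $f$ and every target $q$, there is a randomized intervention on at most $C'(\Delta+1)^2M^4s^2\log^2(2/\varepsilon)$ vertices whose density $g^G$ satisfies, for every $G$,*

$$E[fg^G]\ge E[fq]-\varepsilon\qquad\text{and}\qquad E[(g^G)^2]\le49M^2\eta^{-s}.$$

*Proof.* Put $b=2+\log(2M/\varepsilon)$, $\tau=\lceil2sM^2b\rceil$ and $\alpha=1/(8M)$. Since $\omega\log M=O(M)$, the bound in Equation 5 is within the stated size.

The randomized interventions that satisfy the size and second-moment constraints form a compact convex set. By the minimax theorem, it suffices to find, for each distribution $\lambda$ over orientations, a member of this set for which the first inequality holds on average over $G\sim\lambda$.

*1) We split the target.* Draw $G_0,\dots,G_{J-1}$ independently from $\lambda$. Starting from the state $Z_0$, let $Z_{r+1}=(Z_r)^{G_r}$. Let $\Lambda_r^G$ be the function of Lemma A.4 for $Z_r$, and define

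$$\widetilde\Lambda_r=\min\{\Lambda_r^{G_r},e^2M\}+\delta_r,\qquad\delta_r=E\big[(\Lambda_r^{G_r}-e^2M)_+\mid T_{B(Z_r)}\big].$$

Lemma A.4 gives $\delta_r\le(eM)^b/(e^2M)^{b-1}=\varepsilon/2$. Thus $0\le\widetilde\Lambda_r\le8M$ and $E[\widetilde\Lambda_r\mid T_{B(Z_r)}]=1$. By Lemma A.3, $\widetilde\Lambda_r$ is a function of $t_{B(Z_{r+1})}$. Set

$$q_0=q,\qquad q_{r+1}=q_r\,(1-\alpha\widetilde\Lambda_r).$$

By induction, $q_r$ depends only on $t_{B(Z_r)}$, lies in $[0,\eta^{-s}]$, and has mean $(1-\alpha)^r$.

*2) We define the intervention.* Select round $r<J$ with probability $\alpha(1-\alpha)^r$, and do nothing with the remaining probability. In round $r$, draw uniform offsets $y$, draw $t$ from the density $q_r/(1-\alpha)^r$, and set the coordinates in $B(Z_r(y))$ to their drawn values. Writing $\mathbb E$ for the average over $G_0,\dots,G_{J-1}$, Lemma A.1(i) gives

$$g^G=\mathbb E\sum_{r<J}\alpha\,q_r\Lambda_r^G+(1-\alpha)^J.$$

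*3) We bound its value.* Both $Z_r$ and $q_r$ depend only on $G_0,\dots,G_{r-1}$. When we average over an independent $G\sim\lambda$, we may therefore replace $G$ by $G_r$ in the $r$-th term. We also have $\Lambda_r^{G_r}\ge\widetilde\Lambda_r-\varepsilon/2$ and $\alpha q_r\widetilde\Lambda_r=q_r-q_{r+1}$. The average value is thus at least

$$\mathbb E\,E[f(q_0-q_J)]-\frac\varepsilon2\ \ge\ E[fq]-(1-\alpha)^J-\frac\varepsilon2\ \ge\ E[fq]-\varepsilon.$$

*4) We bound its second moment.* For every $G$, Lemma A.4 gives $E[(q_r\Lambda_r^G)^2]\le e^2M^2\eta^{-s}(1-\alpha)^r$. Since $\sum_r\alpha(1-\alpha)^{r/2}\le2$, the triangle inequality yields $\|g^G\|_2\le2eM\eta^{-s/2}+1\le7M\eta^{-s/2}$. □

### A.4 DETERMINISTIC INTERVENTIONS

To remove the randomness, we show that the cuts remain hidden when the orientation is chosen *after* the offsets and the values.

Put $n=2s$. Draw the offsets independently from the law on $\{0,\dots,\tau-1\}$ with distribution function

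$$H(j)=\frac{(n+1)^{(j+1)/\tau}-1}{n},\qquad-1\le j\le\tau-1,$$

and put $H(\tau)=1$. Write $\mathbb E_y$ for the average over the offsets. For $-1\le j\le\tau$,

$$\Pr(y_c=j)\le\frac{\log(n+1)}\tau\Big(H(j)+\frac1n\Big).\tag{7}$$

**Lemma A.6.** *Fix a state $Z$ and condition on a value of $T_{B(Z)}$. For each $y$, let $G_y$ be an orientation that is an arbitrary function of $t_{B_y}$. Put $W_y=\prod_cL_{c,y_c}^{G_y}$ and $W=\mathbb E_yW_y$. If $\beta:=nM^2\log(n+1)/\tau\le1$, then $E[(W-1)^2]\le5\beta$.*

*Proof.* *1) We decompose the space.* Let $E_{c,j}$ be the orthogonal projection in $L^2$ that averages over $T_{U_{c,j}}$ given all other coordinates. These projections increase with $j$. By Lemma A.1(iv), those of different corridors commute. Define

$$Q_{c,-1}=E_{c,0},\qquad Q_{c,j}=E_{c,j+1}-E_{c,j}\ \ (0\le j<\tau),\qquad Q_{c,\tau}=\mathrm{Id}-E_{c,\tau}.$$

The products $Q_z=\prod_cQ_{c,z_c}$ are mutually orthogonal projections that sum to the identity.

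*2) We expand the product.* For a set $I$ of corridors, put $\phi_{I,y}=\prod_{c\in I}(L_{c,y_c}^{G_y}-1)$. Then

$$W-1=\mathbb E_y\sum_{I\ne\varnothing}\phi_{I,y}.$$

Given $T_{B_y}$, the orientation is fixed, and the factors of $\phi_{I,y}$ are independent with mean zero and variance at most $M^2$. Hence $\|\phi_{I,y}\|_2\le M^{|I|}$.

By Lemmas A.1(ii) and A.3(i), for $c\in I$ the function $\phi_{I,y}$ is annihilated by $E_{c,y_c}$ and fixed by $E_{c,y_c+1}$. For $c\notin I$ it is fixed by $E_{c,y_c}$. So it lies in the range of

$$\Pi_{I,y}=\prod_{c\in I}Q_{c,y_c}\prod_{c\notin I}E_{c,y_c}.$$

This projection is the sum of those $Q_z$ for which $z_c=y_c$ on $I$ and $z_c<y_c$ off $I$.

*3) We apply duality.* Let $\|\psi\|_2=1$. Since $\sum_{I\ne\varnothing}n^{-|I|}\le e-1$, the Cauchy–Schwarz inequality gives

$$\langle\psi,W-1\rangle^2\le(e-1)\,\mathbb E_y\sum_{I\ne\varnothing}(nM^2)^{|I|}\|\Pi_{I,y}\psi\|_2^2=(e-1)\sum_za_z\|Q_z\psi\|_2^2,$$

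where

$$a_z=\prod_c\big(1-H(z_c)+nM^2\Pr(y_c=z_c)\big)-\prod_c\big(1-H(z_c)\big).$$

Consider the polynomial $\varphi(u)=\prod_c\{1-H(z_c)+u(H(z_c)+1/n)\}$. Its coefficients are nonnegative, and $\varphi(1)\le(1+1/n)^n\le e$. By Equation 7,

$$a_z\le\varphi(\beta)-\varphi(0)\le\beta\,\varphi(1)\le e\beta.$$

The claim follows because $e(e-1)<5$. □

**Proposition A.7.** *For every $f$ and every target $q$, there is a deterministic intervention on at most $C'(\Delta+1)^2M^4s^2\log(2s)\log(2/\varepsilon)/\varepsilon$ vertices under which $f$ has mean at least $E[fq]-\varepsilon$ in every $G$.*

*Proof.* Take $\tau=\lceil5sM^2\log(2s+1)/\varepsilon\rceil$, so that $\beta\le2\varepsilon/5$. Let $k$ be the bound in Equation 5, which is within the stated size. Let $\theta$ be the largest worst-case mean of $f$ over deterministic interventions on at most $k$ vertices.

*1) We select states greedily.* Choose values on $B(Z_0)$ that maximize the conditional mean of $f$, and call this mean $u_0$. Since $q$ depends only on these coordinates, $u_0\ge E[fq]$. Given $Z_r$ and values on $B(Z_r)$, choose a successor $Z_{r+1}$ and an extension of the values that maximize the conditional mean of $f$. Call this mean $u_{r+1}$.

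*2) We bound the gain of one round.* Fix $r<J$, apply the notation of Lemma A.3 to $Z_r$, and condition on the chosen values on $B(Z_r)$. For each $y$ and $t_{B_y}$, let $G_y$ be a worst orientation for $do(T_{B_y}=t_{B_y})$. The mean of $f$ in that orientation is at most $\theta$. By Lemma A.1 and Equation 6,

$$u_{r+1}-\theta\le\mathbb E_y\,E\big[W_y\,\Psi_y^{G_y}\,(u_{r+1}-f)\big].$$

Condition further on $T_{B^+}$, which determines $W_y$ and $G_y$. By Lemma A.3(ii), we may replace $f$ by its conditional mean given the coordinates in $B((Z_r)^{G_y})$. By the choice of $u_{r+1}$, the last factor then lies in $[0,1]$. Since $\Psi_y^{G_y}$ is at most $M$ and has conditional mean one,

$$E\big[\Psi_y^{G_y}(u_{r+1}-f)\mid T_{B^+}\big]\le\min\big\{1,\ M(u_{r+1}-E[f\mid T_{B^+}])\big\}.$$

The right-hand side is nonnegative and does not depend on $y$. Using $W\le2+(W-1)^2/4$ and Lemma A.6, we obtain

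$$u_{r+1}-\theta\ \le\ 2M(u_{r+1}-u_r)+\frac{5\beta}4\ \le\ 2M(u_{r+1}-u_r)+\frac\varepsilon2.$$

*3) We iterate.* The last inequality rearranges to

$$u_r-\theta-\frac\varepsilon2\le\Big(1-\frac1{2M}\Big)\Big(u_{r+1}-\theta-\frac\varepsilon2\Big).$$

Since $u_J\le1$, we get $u_0-\theta-\varepsilon/2\le e^{-J/(2M)}\le\varepsilon/2$. Hence $\theta\ge E[fq]-\varepsilon$. □

### A.5 PROOFS OF THEOREM 3.3 AND COROLLARY 3.4

*Proof of Theorem 3.3.* Fix $x$, and let $(G^\circ,\sigma)$ attain $v_s^\star(x)$. Let $f_i(h_i)$ be the success probability when $\sigma$ is run in $G^\circ$ from stage $i$ onward, starting at $h_i$. This is defined for every history, with $f_1=v_s^\star(x)$ and $f_{d+1}=\mu$.

For each $i$ and $h_i$, choose an intervention $(A,a)$ in the support of $\sigma_i(\cdot\mid h_i)$ that maximizes the mean of $f_{i+1}(h_i,\cdot)$ in $G^\circ$. This mean is at least $f_i(h_i)$. Write $s_i=|A|$, which depends on $h_i$. Along every treatment vector, $\sum_is_i\le s$.

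If $s_i=0$, let $\rho_i$ do nothing. Otherwise the chosen intervention has, in $G^\circ$, the density

$$q=\prod_{v\in A}\frac{\mathbf 1\{t_v=a_v\}}{p_v^{G^\circ}},$$

which is a target. Let $\rho_i(\cdot\mid h_i)$ be given by Proposition A.5 for part (i), or by Proposition A.7 for part (ii), with $f=f_{i+1}(h_i,\cdot)$ and accuracy $\varepsilon s_i/s$.

*Value.* Under $\rho$, in any $G\in\mathcal G$, the conditional mean of $f_{i+1}$ given $h_i$ is at least $f_i(h_i)-\varepsilon s_i/s$. Summing over the stages gives $v_G(x,\rho)\ge v_s^\star(x)-\varepsilon$.

*Budget.* Put $z_i=s_i/s$, and sum over the stages with $s_i\ge1$. For (i), the inequality $z\log^2z\le4/e^2$ on $(0,1]$ gives

$$\sum_is_i^2\log^2\frac2{\varepsilon z_i}\le2s^2\sum_iz_i\Big(\log^2\frac2\varepsilon+z_i\log^2z_i\Big)=O\Big(s^2\log^2\frac2\varepsilon\Big).$$

For (ii),

$$\sum_i\frac{s_i^2\log(2s_i)}{\varepsilon z_i}\log\frac2{\varepsilon z_i}\le\frac{s^2}\varepsilon\log^2\frac{2s}\varepsilon.$$

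*Second moment.* The ratio $P_\rho^G/P$ is the product of the stage densities $g_i$. Put $\Gamma_1=49M^2/\eta$. In part (i), the observational mean of $g_i^2\Gamma_1^{-s_i}$ given $h_i$ is at most one. The product of these terms therefore has mean at most one, and $\sum_is_i\le s$ gives Equation 2.

*Measurability.* The valid rules at $x$ form a nonempty compact subset of a Euclidean space. This set has a closed graph as a function of the finite vector $(P(\cdot\mid x),\mu(x,\cdot))$. Its lexicographic minimum is thus a measurable choice. □

*Proof of Corollary 3.4.* Without v-structures, no edge is oriented, so the chain components are independent given $x$. The law $P(\cdot\mid x,T_A=t_A)$ is a product over the components. Its density on $K_i$ is

$$q_i=\frac{\mathbf 1\{T_{A\cap K_i}=t_{A\cap K_i}\}}{P(t_{A\cap K_i}\mid x)}.$$

Sampling in topological order shows that the denominator is at least $\eta^{|A\cap K_i|}$, so $q_i$ is a target. Repeat the preceding proof with these targets, taking the $f_i$ to be the continuation values under the product law. □

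### A.6 LOWER BOUNDS

*Proof of Theorem 3.5.* Index the chain by $0,\dots,m-1$, and let $G^\to$ and $G^\leftarrow$ be its two one-directional orientations. Take $s_0=16000$ and

$$\tau=\big\lfloor\min\{s/16000,\ m/s\}\big\rfloor\ge1.$$

The *anchors* $A=\{0,\tau,\dots,(s-1)\tau\}$ delimit $s-1$ segments. Give edge $e$, which joins $e-1$ and $e$, the weight $w_e=(e-i\tau)/\tau$ if $i\tau<e\le(i+1)\tau\le(s-1)\tau$. Edges beyond the last anchor have weight zero. Put

$$N_e=T_{e-1}\oplus T_e,\qquad\Phi=\sum_ew_eN_e.$$

*1) The statistic is concentrated.* Fix a deterministic intervention on a set $B$, and one of the two orientations. The bits $N_e$ whose head is outside $B$ are independent with mean $1/4$. The bits whose head is in $B$ depend on disjoint stretches of the chain, so they are independent of one another. Thus $\Phi$ is the sum of two terms, each of variance at most $s\tau/4$, and $\mathrm{Var}\,\Phi\le s\tau$. By Chebyshev's inequality,

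$$\Pr\big(|\Phi-E\Phi|\ge s/32\big)\le1024\,\tau/s\le1/15.\tag{8}$$

*2) Its mean reveals the direction.* Suppose that $|B|\le s\tau/8$ and that $B$ misses at most two anchors. Let $u<v$ be consecutive elements of $B$, and put $l=v-u$.

In $G^\to$, the bit $N_v$ is the parity of $t_u$, $t_v$ and $l-1$ independent noise bits. Its mean $\pi$ therefore satisfies $\pi\ge\frac12-2^{-l}$. In $G^\leftarrow$, the bit $N_{u+1}$ has the same mean $\pi$. In either orientation, the other bits between $u$ and $v$ have mean $1/4$. The pair $(u,v)$ thus contributes

$$(\pi-\tfrac14)(w_v-w_{u+1})$$

to $E^\to\Phi-E^\leftarrow\Phi$. If the pair lies within one segment, this is at least

$$\frac{l-1}\tau\Big(\frac14-2^{-l}\Big)\ge\frac{l-2}{4\tau}.$$

At least $s-5$ segments have both endpoints in $B$, so the lengths of such pairs sum to at least $(s-5)\tau$. At most two pairs have an anchor strictly between them, and each contributes at least $-3/4$. Pairs beyond the last anchor contribute zero. The bit on the edge before $\min B$ is fair in $G^\to$, and the bit on the edge after $\max B$ is fair in $G^\leftarrow$. Together these two edges contribute at least $-1/4$. Hence

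$$E^\to\Phi-E^\leftarrow\Phi\ \ge\ \frac{s-5}4-\frac{|B|}{2\tau}-\frac74\ \ge\ \frac s8.\tag{9}$$

*3) We define the outcome.* Let $\phi_0$ be the mean of $\Phi$ under $do(T_A=\mathbf 0)$ in $G^\to$, and let $\phi_1$ be its mean under $do(T_A=\mathbf 1)$ in $G^\leftarrow$. Set $\mu=1$ if, for some $a\in\{0,1\}$, all anchors equal $a$ and $|\Phi-\phi_a|<s/32$. Otherwise set $\mu=0$. By Equation 8, each of the two graphs has an intervention on $s$ treatments with value at least $14/15$.

*4) No small intervention works in both graphs.* Let $|B|\le s\tau/8$. If $B$ misses at least three anchors, then all anchors agree with probability at most $\max\{(3/4)^3,\,2(3/4)^s\}<1/2$ in either graph.

Otherwise the anchors in $B$ leave at most one possible value of $a$. By Equation 9, in one of the two graphs the mean of $\Phi$ is at distance at least $s/16$ from $\phi_a$. By Equation 8, the value in that graph is at most $1/15$.

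In both cases the average value over the two graphs is at most $8/15$. There is one chain component, so every rule with budget $s\tau/8$ is a mixture of such interventions. It therefore loses $14/15-8/15=2/5$. Finally, $s\tau/8\ge\min\{s^2,m\}/256000$. □

*Proof of Proposition 3.6(i).* Let $T\in\{0,1\}^m$ have odd parity with probability $1/4$, and let it be uniform given its parity. Let $\mu$ indicate odd parity. In every ordering, the first $m-1$ treatments are independent fair bits, and the last one makes the parity even with probability $3/4$.

An intervention on fewer than $m$ treatments has value $1/2$ if it includes the last treatment, and $1/4$ otherwise. Over a uniformly random ordering, a rule with budget $m/2$ has average value at most $3/8$. It therefore loses $1/8$. □

*Proof of Proposition 3.6(ii).* *1) The model.* Take a complete binary tree of depth $h\ge6$, with its edges directed toward the root $o$. Every vertex $v$ holds an independent fair bit $a_v$. Every internal vertex also holds a copy of $a_u$ for each of its two causal parents $u$, flipped independently with probability $\nu=2^{-24}$. The bits held by a vertex form one treatment. Call an edge *violated* if the copy differs from the original.

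Add two adjacent binary treatments $R_1,R_2$, both children of $o$. The causally earlier one is a fair bit, and the later one makes $R_1\oplus R_2=a_o$ with probability $1-\nu$. Both directions give the same law, and $R_1-R_2$ is the only unoriented edge. Here $m=2^{h+1}+1$, so $\sqrt m\le(3/2)^h$.

A connected set of $j$ internal vertices that contains $o$ has $j+1$ entering edges. We say that the *alarm* sounds if, for some such set, at least a quarter of the entering edges are violated. There are at most $4^j$ such sets of size $j$. Without intervention in the tree, the alarm therefore has probability at most

$$\sum_{j\ge1}4^j\,2^{j+1}\nu^{(j+1)/4}=\frac1{224}.$$

Let $\mu=1$ if there is no alarm, $R_1\oplus R_2=a_o$, and $(R_1,R_2)\ne(0,0)$. Otherwise let $\mu=0$. Setting the earlier of $R_1,R_2$ to 1 has value at least $0.99$.

*2) Interventions that leave $o$ unset.* If neither $R_i$ is set, failure is certain when $a_o$ and the earlier $R_i$ are both zero, so the value is at most $3/4$. If $R_i$ is set, consider the graph in which it comes later. There $(R_1,R_2)$ is independent of $a_o$, so the value is at most $1/2$. In both cases the average over the two graphs is at most $3/4$.

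*3) Interventions that set $o$.* Consider the tree vertices that are set and are connected to $o$ through set vertices. Let $n_l$ be the number of them at depth at most $l$. Since $n_0=1$ and $n_h\le(3/2)^h$, some $l<h$ has $n_{l+1}-n_l\le n_l/2$.

More than half of the $n_l+1$ edges entering this set of $n_l$ vertices then have an unset tail. Each such edge is violated independently with probability $1/2$. The alarm sounds with probability at least $1/2$, so the value is at most $1/2$.

Every mixture of these interventions has average value at most $3/4$, and so loses $0.24$. □

Both parts leave slack in the constants, and values are continuous in the mechanisms. Since almost all parameters of a discrete Bayesian network are faithful (Meek, 1995), the two models can also be taken to be faithful to their treatment graphs.

### A.7 PROOF OF THEOREM 3.7

Fix $x$, and put $R_x=E[(\widehat\mu-\mu)^2\mid X=x]$ and $\Gamma=\Gamma(\eta/2)$. Hats denote quantities computed from $(\widehat P,\widehat\mu)$. The estimated model satisfies Assumption 3.1 with constant $\eta/2$, and $\widehat P\le2P$.

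For any rule $\rho$ and graph $G$, the laws $P_\rho^G$ and $\widehat P_\rho^G$ differ pointwise by a factor of at most $e^{m\xi}$. Their total variation distance is therefore at most $m\xi$. If $\rho$ satisfies Equation 2 with bound $\Gamma$ in the estimated model, the Cauchy–Schwarz inequality gives

$$|v_G(x,\rho)-\widehat v_G(x,\rho)|\le m\xi+\sum_t|\widehat\mu-\mu|\,\widehat P_\rho^G\le m\xi+\sqrt{2\Gamma R_x}=:\mathrm{err}(x).$$

This applies to $\widehat\rho$. It also applies to every rule with budget $s$, since such a rule has density at most $(2/\eta)^s\le\Gamma$. Hence, for every $G$,

$$v_G(x,\widehat\rho)\ \ge\ \widehat v_s^\star(x)-\varepsilon-\mathrm{err}(x)\ \ge\ v_s^\star(x)-\varepsilon-2\,\mathrm{err}(x).$$

Average over $X\in S$. Jensen's inequality and $E[R_X\mid X\in S]\le R(\widehat\mu)/P(X\in S)$ give Equation 3. □

For the example after the theorem, the product of the empirical conditional frequencies is unchanged by a covered edge reversal. Such reversals connect $\mathcal G$ (Chickering, 1995), so all its graphs give the same $\widehat P$. There are at most $m2^\Delta$ distinct families, each with at most $1/\pi$ joint values including $X$. For $u\le1/2$, the multiplicative Chernoff bound shows that all their frequencies are within a factor $1\pm u$ of their means, except with probability at most $2m2^\Delta\pi^{-1}e^{-n\pi u^2/3}$. When they are, we may take $\xi=3u$.
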